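# Multi-Message Private Information Retrieval at Unequal Rates: A Water-Filling Bound and Exact Capacity Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacity region of multi-message private information retrieval (MPIR) from $N\ge2$ non-colluding replicated databases. The user wants $\ell_1,\dots,\ell_P$ symbols, at positions chosen by the scheme, from $P$ of the $M$ messages, and hides which message plays which role. We show that every scheme with one round of queries, linear or not, downloads at least the sum of the $M$ largest numbers among $\ell_i/N^t$, $t\ge0$. For all $M,P,N$, this water-filling bound is attained on an explicit $P$-dimensional cone of demands, which gives an exact weighted sum capacity. In particular, the queries of the Banawan–Ulukus filter scheme are always exactly optimal for a suitable unequal demand. For fixed $M,P$ with $P\ge\frac M2$ or $P\mid M$, the bound is exact for all but an $O(1/N)$ fraction of demand directions. For all other $M,P$ and large $N$, it is exact on a non-vanishing fraction and loose on a non-vanishing fraction. The bound describes the entire capacity region if and only if $P=1$ or $M\le3$. It is always within a factor $1+\frac1{N^2+N}$ of the optimal download, and the order $N^{-2}$ cannot be improved in the worst case.

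## 1 Introduction

Private information retrieval (PIR) lets a user read a record from several databases without telling any one of them which record it reads [1]. In the information-theoretic version, records are long, and a scheme is judged by the number of desired symbols it delivers per downloaded symbol. Sun and Jafar [2] showed that with $M$ messages and $N$ replicated databases the best such rate is $C=(1+\frac1N+\dots+\frac1{N^{M-1}})^{-1}$.

Banawan and Ulukus [3] considered a user who wants $P$ messages at once. They found the sum capacity when $P\ge\frac M2$, using MDS-coded mixtures. They also found it when $P\mid M$, using sums whose multiplicities are the output of an IIR filter. In the remaining cases the filter scheme misses their upper bound by a small amount.

A user need not want the same amount from each message. An investor, for instance, may need the full history of one stock and only a sample of another. For $P\ge\frac M2$, [3, Corollary 2] gives an achievable region of rate vectors $(R_1,\dots,R_P)$. It is built from the observation that the single-message scheme also reveals a few symbols of every other message. No converse accompanies it. We ask what the capacity region is.

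Unequal rates turn out to be tractable where equal rates have not been. For $M=5$, $P=2$, $N=2$, the scheme of [3] downloads $112$ symbols to deliver $(34,34)$, while the converse of [3] requires only $110.5$. We show that queries with the same distribution at each database can deliver $(40,28)$ instead. We also show that every scheme delivering $(40,28)$ must download
$$40+28+\tfrac{40}2+\tfrac{28}2+\tfrac{40}4=112$$
symbols. The same happens for all $P<M$ and all $N$.

As far as we know, later work on MPIR has kept the rates equal. Heidarzadeh, Wang and Sprintson [4] improve the sum rate by allowing arbitrary non-negative initial conditions in the filter, a freedom that we also use; see also [5]. Issa and Heidarzadeh [6] restrict the family of possible desired sets. Semantic PIR [7] has unequal lengths, but they are public attributes of the messages, whereas here their assignment to messages is private. Cache-aided PIR with partially known prefetching [8] can be viewed as a restricted way of serving demands of the form $(\ell,\tau,\dots,\tau)$.

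In this paper, we give a water-filling outer bound on the capacity region and two schemes that meet it on explicit cones. In both regimes where [3] determines the sum capacity, the two schemes together meet the bound for almost all demands when $N$ is large. We then use non-Shannon information inequalities to show that the bound is loose somewhere whenever $M\ge4$ and $P\ge2$, and that the "almost all" statement fails outside those two regimes. The copy technique behind these inequalities is due to Zhang and Yeung [9]. Tian [10] used a related technique for the storage cost of PIR. We do not determine the whole region for $M\ge4$, $P\ge2$.

## 2 Problem Formulation

Fix a finite field $\mathbb F_q$ and measure entropy in $q$-ary units. Each of $N\ge2$ databases stores independent uniform messages $W_1,\dots,W_M\in\mathbb F_q^L$. The length $L$ may be as large as the scheme requires.

A public *demand* $\ell\in\mathbb R_+^P$ is given, with $P\le M$. The user has a private ordered tuple $\theta=(\theta_1,\dots,\theta_P)$ of distinct indices, and randomness $F$ independent of the messages. It sends database $n$ a query $Q_n$, which is a function of $(\theta,F)$. It receives an answer $A_n$, which is a function of $(Q_n,W_{1:M})$. We require the following.

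- *Privacy:* for each $n$, the distribution of $Q_n$ does not depend on $\theta$.
- *Reliability:* for each $i$, the user recovers at least $\ell_i$ symbols of $W_{\theta_i}$, at positions determined by $(\theta,F)$.

This is how partially retrieved messages are counted in [3, Corollary 2]. Whole-message MPIR is the case $\ell_1=\dots=\ell_P=L$.

The download is $D=\sum_nH(A_n|Q_n)$. Let $D^*(\ell)$ be the infimum of $D/\lambda$ over all $\lambda>0$ and all schemes for the demand $\lambda\ell$. The capacity region is
$$\mathcal C=\{R\in\mathbb R_+^P: D^*(R)\le1\}.$$

The function $D^*$ is finite, monotone, positively homogeneous and invariant under permutations. It is also subadditive, because two schemes can be run independently on disjoint blocks of the messages. Hence it is convex and continuous, and achievability need only be proved for rational demands.

We call $\ell$ *sorted* if $\ell_1\ge\dots\ge\ell_P$. We write $S_j=\ell_1+\dots+\ell_j$, and set $\ell_i=0$ for $P<i\le M$.

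We use one standard fact on majorization [11]. Let $y,z$ be non-negative vectors such that, for each $j$, the $j$ largest entries of $y$ sum to at most the $j$ largest entries of $z$. Then $y$ is coordinatewise at most a convex combination of permutations of $z$, with equality if their totals agree.

## 3 Main Results and Discussions

Arrange the numbers $\ell_iN^{-t}$ in an array with rows $t=0,1,\dots$ and columns $i=1,\dots,P$. Let $v_1\ge v_2\ge\cdots$ be its entries in decreasing order, with multiplicity. Put $\Phi_m=v_1+\dots+v_m$ and $\Phi(\ell)=\Phi_M$.

**Theorem 1.** *For every demand,*
$$D^*(\ell)\ \ge\ \Phi(\ell)=\min_{\tau\ge0}\Big[M\tau+\sum_{i,t}\big(\ell_iN^{-t}-\tau\big)^+\Big].\tag{1}$$

The proof is in Section 6.1. The last expression is the usual formula for the sum of the $M$ largest entries, and the minimum is attained at the water level $\tau=v_M$. For equal demands, (1) is the converse of [3].

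Now read the array row by row, setting $x_{tP+i}=\ell_iN^{-t}$. Write $M=kP+r$ with $1\le r\le P$, and define the linear function
$$\Lambda(\ell)=x_1+\dots+x_M=\frac{1-N^{-k-1}}{1-N^{-1}}\sum_{i\le r}\ell_i+\frac{1-N^{-k}}{1-N^{-1}}\sum_{i>r}\ell_i .$$
It is a sum of $M$ entries of the array, so $\Lambda\le\Phi\le D^*$. Our second result identifies demands for which all three agree.

**Theorem 2.** *Let $P<M$, and let $\mathcal K$ be the set of demands satisfying*
$$\sum_{j=0}^{M-m}(-1)^j\binom{M-m}{j}x_{m+j}\ge0,\qquad m=1,\dots,P.\tag{2}$$
*Then $\mathcal K$ is a $P$-dimensional simplicial cone, and $D^*(\ell)=\Phi(\ell)=\Lambda(\ell)$ on $\mathcal K$. The same download also delivers $x_M$ symbols of each of the other $M-P$ messages.*

The proof is in Section 4. The extreme rays of $\mathcal K$ correspond to the $P$ unit initial conditions of the filter, one of which is the choice made in [3].

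The cone can be narrow for small $N$. For $M=5$, $P=2$, $N=2$ it is $\frac{24}{17}\le\frac{\ell_1}{\ell_2}\le\frac{10}7$. It is wide for large $N$, since it contains every demand with
$$\ell_i\ge M\ell_{i+1}\quad(i<P),\qquad \ell_P\ge M\ell_1/N.\tag{3}$$
Indeed, under (3) the terms of each alternating sum in (2) decrease in absolute value.

**Corollary 1.** *Let $P<M$. The weighted sum capacity $\max_{R\in\mathcal C}\Lambda(R)$ equals $1$, and it is attained on a $(P-1)$-dimensional face of $\mathcal C$. With $\rho=N^{-1/P}$, this face contains the point*
$$R_i=\frac{(1-\rho)\rho^{i-1}}{1-\rho^M},\qquad i=1,\dots,P.\tag{4}$$
*Moreover, $\mathcal C$ contains the polymatroid*
$$\Big\{R\in\mathbb R_+^P:\ \sum_{i\in\mathcal I}R_i\le\frac{1-N^{-|\mathcal I|/P}}{1-N^{-M/P}}\ \text{ for all }\mathcal I\subseteq\{1,\dots,P\}\Big\}.\tag{5}$$

**Proof:** The first claim follows from Theorems 1 and 2. For $\ell_i=\rho^{i-1}$ we have $x_m=\rho^{m-1}$ for all $m$. The sum in (2) is then $\rho^{m-1}(1-\rho)^{M-m}>0$, and dividing $\ell$ by $\Lambda(\ell)$ gives (4). The partial sums of (4) are the right-hand sides in (5), so (5) follows by majorization. ∎

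When $P\mid M$, every point of the dominant face of (5) attains the sum capacity. The sum capacity can then be divided among the messages in many ways, as in a multiple access channel.

The next result applies to every demand.

**Theorem 3.** *For every demand and every $\tau\ge0$,*
$$D^*(\ell)\le M\tau+\sum_i(\ell_i-\tau)^++\frac1{N-1}\sum_i(\ell_i-N\tau)^+.\tag{6}$$
*Consequently, $D^*(\ell)\le\big(1+\frac1{N^2+N}\big)\Phi(\ell)$.*

The proof is in Section 5. For sorted $\ell$, the choice $\tau=\ell_1/N$ gives
$$D^*(\ell)\le\sum_{i=1}^M\max\{\ell_i,\ell_1/N\}.\tag{7}$$

We can now say when the region of [3, Corollary 2] is optimal. Put $\delta=CN^{-(M-1)}$. That region is the convex hull of the origin, the equal-rate sum capacity point, and the permutations of $(C,0,\dots,0)$ and $(C,\delta,\dots,\delta)$.

**Corollary 2.**

*(a) A non-zero sorted demand has sum rate one, that is $D^*(\ell)=S_P$, if and only if $\ell_M\ge\ell_1/N$.*

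*(b) If $M\le3$, then $D^*=\Phi$ for every demand.*

*(c) For $P\ge\max\{2,\frac M2\}$, the region of [3, Corollary 2] equals $\mathcal C$ if and only if $(M,P)$ is $(2,2)$ or $(3,2)$.*

**Proof:** (a) Sufficiency follows from (7). If $\ell_M<\ell_1/N$, then $\Phi\ge S_{M-1}+\ell_1/N>S_P$.

(b) Let $\ell$ be sorted. If at most one of $\ell_2,\dots,\ell_M$ is below $\ell_1/N$, the right side of (7) is a sum of $M$ entries of the array, so it is at most $\Phi$.

The remaining case is $M=3$ with $\ell_2<\ell_1/N$. Normalize $\ell_1=N^2$ and put $y=\max\{\ell_2,1\}$. The demand $(N^2,N,N)$ costs $N^2+2N$ by (7). The demand $(N^2,1,1)$ costs $N^2+N+1$ by Theorem 2 with $P=1$. By convexity, $(N^2,y,y)$, which dominates $\ell$, costs at most $N^2+N+y\le\Phi(\ell)$.

(c) In the two listed cases, (b) shows that $\mathcal C$ is defined by $R_1,R_2\le C$, $\Lambda(R_1,R_2)\le1$ and $\Lambda(R_2,R_1)\le1$. Its vertices are among the points generating the region of [3].

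In all other cases, $\Lambda<1$ at every permutation of $(C,\delta,\dots,\delta)$. For $M\ge4$ its value is at most $C(1+\frac1N)+(M-2)\delta<1$, and for $M=P=3$ it is $C+2\delta<1$. So the region of [3] meets the hyperplane $\Lambda=1$ only at equal rates. By Corollary 1 and part (a), $\mathcal C$ meets it at unequal rates too. ∎

Combining the two schemes gives an exact result for nearly all demands when there are many databases.

**Theorem 4.** *Let $\ell$ be sorted with $S_P=1$, and put $\epsilon=M^P/N$. Then $D^*(\ell)=\Phi(\ell)=\Lambda(\ell)$ in each of the following cases:*

*(a) $P\mid M$ and $\ell_P\ge\epsilon$;*

*(b) $\frac M2<P<M$, $\ \ell_P\ge\epsilon$ and $\ell_{M-P}-\ell_{M-P+1}\ge\epsilon$.*

The proof is in Section 5.4. Our last theorem shows that (1) is not always tight, even for nonlinear schemes.

**Theorem 5.**

*(a) If $M\ge4$, $P\ge2$ and $\ell=(N^{M-2},N,0,\dots,0)$, then $D^*(\ell)\ge\Phi(\ell)+\frac1{11}$.*

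*(b) If $P<\frac M2$, $P\nmid M$, and $\ell$ is sorted with $\ell_1\le\big(1+\frac1{54P^2}\big)\ell_P$, then*
$$D^*(\ell)\ge\Phi(\ell)+\frac{\ell_P}{54P\,N^{\lfloor M/P\rfloor}}.$$

The proof is in Sections 6.2–6.4. The set of demands in (b) does not shrink as $N$ grows, which yields the following classification.

**Corollary 3.**

*(a) $D^*=\Phi$ for all demands if and only if $P=1$ or $M\le3$.*

*(b) For each $N$, the supremum of $D^*/\Phi$ over $M$, $P$ and $\ell\neq0$ lies between $1+\frac1{11(N+1)^2}$ and $1+\frac1{N^2+N}$.*

*(c) Fix $M,P$. Let $\pi_N$ be the probability that $D^*(\ell)=\Phi(\ell)$ when $\ell$ is uniform on the simplex $S_P=1$. If $P\ge\frac M2$ or $P\mid M$, then $\pi_N=1-O(1/N)$. Otherwise, $0<\liminf\pi_N\le\limsup\pi_N<1$.*

**Proof:** Part (a) follows from Theorem 2 with $P=1$, Corollary 2(b) and Theorem 5(a). Part (b) follows from Theorem 3 and from Theorem 5(a) with $M=4$, where $\Phi=(N+1)^2$.

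For (c), each demand excluded in Theorem 4 has a coordinate, or a difference of two coordinates, of absolute value less than $\epsilon$. Such demands have probability $O(1/N)$. In the other regime, the set (3) increases with $N$ to a set of positive probability, and Theorem 5(b) applies to a fixed set of positive probability. ∎

## 4 Achievability Proof for the Cone $\mathcal K$

We keep the stage recursion and the use of side information from [3]. We change the rule that decides which desired symbol in a sum is new: it is always the symbol of the message with the highest priority.

### 4.1 Motivating Example: $M=5$, $P=2$ Messages, $N=2$ Databases

Call the desired messages $a$ and $b$. As in [3], each database returns $\alpha_j$ sums for each set of $j$ messages, with $(\alpha_1,\dots,\alpha_5)=(5,2,1,0,1)$. Its $56$ sums are divided as follows.

| Desired messages in the sum | neither | $a$ only | $b$ only | both |
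|---|---|---|---|---|
| Number of sums | 22 | 14 | 14 | 6 |

The undesired part of each mixed sum is cancelled using the other database. A sum containing both $a$ and $b$ can deliver one new symbol of either message. In [3], three of these sums go to each message. We give all six to $a$, and obtain $\ell=(40,28)$.

To see why this is optimal, order the messages as $a,b,c,d,e$ and count the sums by their first message. Over both databases the counts are $40,28,20,14,10$. These are exactly the five largest entries of the array.

### 4.2 Calculation of the Number of Stages

Consider real solutions of the recursion of [3],
$$(N-1)\alpha_j=\sum_{i=1}^P\binom Pi\alpha_{j+i},\qquad 1\le j\le M-P.\tag{8}$$
The last $P$ values $\alpha_{M-P+1},\dots,\alpha_M$ are free. If they are non-negative, so are all the others. Define
$$s_m=\sum_{j\ge1}\binom{M-m}{j-1}\alpha_j,\qquad 1\le m\le M.$$
This will be the number of sums at one database whose first message is $m$.

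**Lemma 1.** *The map $\alpha\mapsto\ell=N(s_1,\dots,s_P)$ is a linear bijection from the non-negative solutions of (8) onto $\mathcal K$. Under it, $Ns_m=x_m$ for all $m\le M$.*

**Proof:** For $m\le M-P$, Vandermonde's identity and (8) give
$$s_m=\sum_{j\ge1}\binom{M-m-P}{j-1}\sum_{i=0}^P\binom Pi\alpha_{j+i}=Ns_{m+P}.\tag{9}$$
Thus $Ns_m=x_m$ for all $m\le M$. Binomial inversion gives
$$\alpha_{M-m+1}=\sum_{j=0}^{M-m}(-1)^j\binom{M-m}js_{m+j}.\tag{10}$$
So $\ell$ determines $\alpha$. The solution space of (8) has dimension $P$, and hence the map is a bijection from that space onto $\mathbb R^P$. By (10), condition (2) says precisely that the last $P$ values of $\alpha$ are non-negative. ∎

In particular, $\mathcal K$ is a $P$-dimensional simplicial cone with rational generators. By scaling and continuity, we may assume that all $\alpha_j$ are non-negative integers. Then $s_1\ge\dots\ge s_M=\alpha_1$, and (9) gives
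$$s_1=Ns_{P+1}\le Ns_i,\qquad i\le P.\tag{11}$$

### 4.3 General Achievable Scheme

Take $L=\ell_1$. For this description only, number the messages so that $W_{\theta_i}$ is message $i$. Let $\mathcal U=\{P+1,\dots,M\}$. A symbol is *fresh* if it has not yet been placed in any sum.

1. *Index preparation:* The user permutes the positions of each message uniformly at random, independently across messages.

2. *Query pattern:* For each non-empty set $\mathcal S$ of messages, each database is asked for $\alpha_{|\mathcal S|}$ sums with support $\mathcal S$. Such a sum contains one symbol of each message in $\mathcal S$.

3. *Side information:* Every sum with support inside $\mathcal U$ is filled with fresh symbols. This uses $Ns_{P+1}=s_1\le L$ symbols of each undesired message.

4. *Alignment:* Fix a database and a non-empty $\mathcal V\subseteq\mathcal U$. By (8), exactly $(N-1)\alpha_{|\mathcal V|}$ of its sums contain a desired message and meet $\mathcal U$ in $\mathcal V$. Match these one-to-one with the sums of support $\mathcal V$ at the other databases, and copy the undesired symbols.

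5. *Desired symbols:* Fix $i\le P$. At each database, message $i$ occurs in $s_1$ sums and is the first message in $s_i$ of them. Give these $s_i$ sums fresh symbols, which uses $Ns_i=\ell_i$ symbols in total. Give the other $s_1-s_i$ sums distinct symbols from the $(N-1)s_i$ just assigned at the other databases. This is possible by (11).

### 4.4 Decodability, Privacy, and Calculation of the Achievable Rate

For decodability, the user first removes all undesired parts by step 4. A sum with first message $i\le P$ is then one fresh symbol of message $i$ plus symbols of messages in $\{i+1,\dots,P\}$. Each of the latter is the fresh symbol of a sum with a later first message. The user therefore decodes in the order $P,P-1,\dots,1$, and obtains $\ell_i$ symbols of message $i$. The sums of size one also give $N\alpha_1=x_M$ symbols of each undesired message.

For privacy, each query lists its sums in a fixed order of their supports, written with the true message indices. This pattern does not depend on $\theta$. No symbol occurs twice at one database. By step 1, the positions requested from each message are therefore a uniformly random sequence of $s_1$ distinct positions, independently across messages. So the distribution of the query does not depend on $\theta$.

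The number of downloaded symbols is $N\sum_ms_m=\sum_mx_m=\Lambda(\ell)$. Together with Theorem 1, this proves Theorem 2. ∎

## 5 Achievability Proof for General Demands

We adapt the MDS scheme of [3]. As in PIR with private side information [12], the number of coded symbols requested equals the number of inputs that the user does not already know.

### 5.1 Motivating Example: $M=P=3$ Messages, $N=2$ Databases

| Database 1 | Database 2 |
|---|---|
| $a_1,\ b_1,\ c_1$ | $a_2,\ b_2,\ c_2$ |
| $a_3+b_2+c_2$ | $a_4+b_1+c_1$ |

Eight downloads deliver $(4,2,2)$, so the sum rate is one. Neither database can tell which term of its sum is new to the user.

### 5.2 General Achievable Scheme

For $i\le M$, let $b_i=\min\{\max\{\ell_i,\tau\},N\tau\}$. By scaling and continuity, assume that $\tau$ and all $b_i$ are positive multiples of $N$. Take a block of $N\tau$ symbols from each message, and number the messages as before.

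1. *Index preparation:* Permute each block uniformly and independently.

2. *Uncoded part:* Request $\tau/N$ fresh symbols of every message from every database.

3. *Coded part:* For each database and each message $i$, form a list of $(N-1)\tau/N$ distinct symbols. Of these, $(b_i-\tau)/N$ are fresh, and the rest come from the uncoded parts of the other databases. Concatenate the lists in the order of the true message indices. Let $E=\sum_i(b_i-\tau)/N$. The database multiplies this vector by a fixed matrix with $E$ rows, any $E$ of whose columns are independent. Such a matrix exists once symbols are grouped into an extension field.

4. *Remainder:* Retrieve the missing $(\ell_i-N\tau)^+$ symbols of each desired message from separate blocks, using the single-message scheme of [2].

### 5.3 Decodability, Privacy, and Calculation of the Achievable Rate

In each coded part, the user knows all but $E$ of the inputs and has $E$ independent equations in them. Steps 2 and 3 thus deliver $b_i$ symbols of message $i$ with $M\tau+NE=\sum_ib_i$ downloads. Each database sees $\tau$ distinct uniformly random positions of every message, and a matrix that does not depend on $\theta$. So the scheme is private.

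Step 4 costs at most $\frac N{N-1}$ per symbol. Since $b_i=\tau+(\ell_i-\tau)^+-(\ell_i-N\tau)^+$, we obtain (6).

For the approximation factor, let $\ell\ne0$ and $\tau=v_M$. Choose $M$ largest entries of the array, and let $j_i$ of them lie in column $i$. That column contributes
$$\phi_i=\ell_i\sum_{t<j_i}N^{-t}\qquad\text{and}\qquad\psi_i=j_i\tau+(\ell_i-\tau)^++\frac{(\ell_i-N\tau)^+}{N-1}$$
to $\Phi$ and to (6), respectively.

If $j_i=0$, then $\ell_i\le\tau$. If $j_i=1$, then $\tau\le\ell_i\le N\tau$. In both cases $\psi_i=\phi_i$.

If $j=j_i\ge2$, put $y=\ell_iN^{1-j}\in[\tau,N\tau]$. Then
$$\phi_i=y(1+N+\dots+N^{j-1}),\qquad \psi_i-\phi_i=(j-2)\tau+\frac{y-\tau}{N-1}.$$
For $j=2$ the difference is at most $y/N=\phi_i/(N^2+N)$. For $j\ge3$ it is at most $(j-2)y$, while $\phi_i\ge(j-2)(N^2+N)y$. Summing over $i$ completes the proof of Theorem 3. ∎

### 5.4 Combining the Two Schemes

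We now prove Theorem 4. The case $P=M$ follows from Corollary 2(a), so let $P<M$.

Let $\mathcal T$ be the set of demands, not necessarily sorted, with $D^*\le\Lambda$. It is a convex cone containing $\mathcal K$, and it is invariant under permutations of the first $r$ coordinates. It suffices to show that $\ell\in\mathcal T$.

The hypothesis $\ell_P\ge\epsilon$ implies $N\ge M^P$. Hence
$$g=\Big(1,\frac{M^{P-1}}N,\frac{M^{P-2}}N,\dots,\frac MN\Big)$$
satisfies (3) and lies in $\mathcal T$. Also, $g_2+\dots+g_P\le\epsilon-\frac1N$.

In case (a) we have $r=P$, and we set $z=0$. In case (b) we have $r=M-P$, and we set $z=\ell_{r+1}$. For $i\le r$, put $y_i=\ell_i-z\ge\epsilon$. Choose $\lambda\le1$ with $\lambda\sum_{i\le r}g_i=\sum_{i\le r}y_i$. For $j<r$,
$$y_1+\dots+y_j\le\sum_{i\le r}y_i-\epsilon\le\lambda g_1 .$$
By majorization,
$$\ell'=(y_1,\dots,y_r,\lambda g_{r+1},\dots,\lambda g_P)\in\mathcal T.$$
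In case (a), $\ell'=\ell$ and we are done.

In case (b), the first $r$ coordinates of $\ell''=\ell-\ell'$ equal $z$. The others lie in $[\frac1N,z]\subseteq[\frac zN,z]$. By (7),
$$D^*(\ell'')\le\sum_i\ell_i''+(M-P)\frac zN=\Lambda(\ell'').$$
So $\ell''\in\mathcal T$, and therefore $\ell=\ell'+\ell''\in\mathcal T$. ∎

## 6 Converse Proof

Let $\ell$ be sorted and consider any scheme for $\lambda\ell$. We divide $D$ and all entropies by $\lambda$.

We first symmetrize the scheme. The user draws uniform permutations of the databases and of the messages, appends them to every query, and runs the scheme on the relabelled system. This preserves privacy, reliability and $D$.

Fix $\theta=(1,\dots,P)$. All information quantities below are conditioned on $F$, which now includes the two permutations. For $\mathcal S\subseteq\{1,\dots,M\}$, define
$$h(|\mathcal S|)=H(A_n|W_{\mathcal S^c}),\qquad J(\mathcal S)=H(A_{1:N}|W_{\mathcal S^c}).$$

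In the first expression, conditioning on $F$ is the same as conditioning on $Q_n$. By privacy, it equals the average of the corresponding quantities of the original scheme over all databases and all sets of size $|\mathcal S|$. So $h$ is well defined, $h(0)=0$, and $D=Nh(M)$.

For $j\in\mathcal S$,
$$h(|\mathcal S|)-h(|\mathcal S|-1)=I(W_j;A_n,W_{\mathcal S^c}).\tag{12}$$
The right side decreases as $\mathcal S$ grows, so $h$ is concave. By symmetry across databases and Han's inequality, $H(A_1,A_2|W_{\mathcal S^c})\ge\frac2NJ(\mathcal S)$. Therefore
$$I(A_1;A_2|W_{\mathcal S^c})\le2h(|\mathcal S|)-\tfrac2NJ(\mathcal S).\tag{13}$$

### 6.1 The Water-Filling Bound

The next lemma is the induction step of [2, 3], except that any number of desired messages may be removed at a time.

**Lemma 2 (Partial Peeling).** *If $j\le P$ and $\{1,\dots,j\}\subseteq\mathcal S$, then*
$$Nh(|\mathcal S|)\ge J(\mathcal S)\ge S_j+J(\mathcal S\setminus\{1,\dots,j\})\ge S_j+h(|\mathcal S|-j).$$

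**Proof:** The outer inequalities are subadditivity and monotonicity of entropy. For a desired $i\in\mathcal S$, independence of the messages and reliability give
$$J(\mathcal S)-J(\mathcal S\setminus\{i\})=I(W_i;A_{1:N}|W_{\mathcal S^c})\ge I(W_i;A_{1:N})\ge\ell_i .$$
Removing $1,\dots,j$ in turn gives the middle inequality. ∎

We claim that
$$e(m):=h(m)-\Phi_m/N\ge0,\qquad0\le m\le M.\tag{14}$$
This is clear for $m=0$. For $m\ge1$, choose $m$ largest entries of the array, including $\ell_1$, and let $j\ge1$ of them lie in row $0$. The other rows form a copy of the array divided by $N$, so $\Phi_m\le S_j+\Phi_{m-j}/N$. By induction and Lemma 2,
$$\Phi_m\le S_j+h(m-j)\le Nh(m).$$
Taking $m=M$ proves Theorem 1. ∎

### 6.2 Two Non-Shannon Inequalities

The first inequality is a form of the Zhang–Yeung inequality [9]. We include its short proof.

**Lemma 3.** *If $d_1,\dots,d_m$ are independent, then for any $c,X,Y$,*
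$$m\,[I(c;X)+I(c;Y)]\le(m+1)\,I(c;X,Y)+\sum_{j=1}^mI(X;Y|d_j).$$

**Proof:** Draw $c'$ from the conditional law of $c$ given $(X,Y)$, using fresh randomness. Then
$$I(c;Y)=I(c';Y)\le I(c';d_j)+I(X;Y|d_j)+I(c';Y|X,d_j).$$
The last term is at most $I(c';Y,d_j|X)=I(c;X,Y)-I(c;X)$. Sum over $j$, and use $\sum_jI(c';d_j)\le I(c';d_{1:m})\le I(c;X,Y)$. ∎

The second inequality first extracts information that several messages share once an answer is known. The idea that three pairwise conditionally independent variables have an extractable common part appears in [13].

**Lemma 4.** *Let $a,d_1,d_2,d_3$ be independent, and write $c=d_1$. For $n=1,2$, suppose that $I(c;X_n,d_2)=\gamma$, and that $I(y;y'|X_n,y'')\le\xi$ for any three distinct members $y,y',y''$ of $\{a,d_1,d_2,d_3\}$. Then*
$$6\gamma\le4I(c;X_1,X_2,a)+22\xi+\sum_{j=1}^3I(X_1;X_2|d_j).$$

**Proof:** For $n=1,2$, draw $K_n$ from the conditional law of $d_2$ given $(X_n,a,c)$, using fresh randomness. Put $T_n=(X_n,K_n)$, so that $I(c;T_n)=\gamma$. Let $\Omega_n$ denote all the variables other than $K_n$. By construction,
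$$I(K_n;\Omega_n|X_n,a)=I(d_2;c|X_n,a)\le\xi,\qquad I(K_n;\Omega_n|X_n,c)=I(d_2;a|X_n,c)\le\xi.\tag{15}$$
For $d\in\{d_2,d_3\}$,
$$\begin{aligned}I(K_n;\Omega_n|X_n,d)&=I(K_n;a|X_n,d)+I(K_n;\Omega_n|X_n,a,d)\\&\le I(c;a|X_n,d)+I(K_n;a|X_n,c,d)+I(K_n;\Omega_n|X_n,a,d)\le3\xi,\end{aligned}\tag{16}$$
where the last two terms are bounded by (15).

By the chain rule and (15),
$$I(c;T_1,T_2)\le I(c;X_1,X_2,a)+2\xi .$$
We also have
$$I(T_1;T_2|d_j)=I(X_1;X_2|d_j)+I(K_1;X_2|X_1,d_j)+I(K_2;T_1|X_2,d_j).$$
The last two terms total at most $2\xi$ for $j=1$ by (15), and at most $6\xi$ for $j=2,3$ by (16). Now apply Lemma 3 to $c,T_1,T_2$ with $m=3$. ∎

### 6.3 Converse Proof for the Demand $(N^{M-2},N,0,\dots,0)$

Here $v_m=N^{M-1-m}$ for $m\le M-2$, $v_{M-1}=N$ and $v_M=1$. Hence
$$\Phi_M=S_2+\Phi_{M-2}/N,\qquad\Phi_{M-2}=\ell_1+\Phi_{M-3}/N.$$
Put $e=e(M-2)$ and
$$\mu=J(\{3,\dots,M\})-h(M-2)=H(A_{2:N}|A_1,W_1,W_2)\ge0.$$
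Lemma 2 gives $D\ge\Phi_M+e+\mu$.

We apply Lemma 3 conditionally on $W_2$, with $m=2$, $(X,Y)=(A_1,A_2)$, $c=d_1=W_3$ and $d_2=W_4$. By (12) and (14),
$$I(W_3;A_n|W_2)=h(M-1)-h(M-2)\ge1-e,$$
$$I(W_3;A_1,A_2|W_2)\le I(W_3;A_1,A_2|W_1,W_2)\le h(M-2)-h(M-3)+\mu\le1+e+\mu.$$

Any set $\mathcal S$ of size $M-2$ containing $1$ has $J(\mathcal S)\ge\ell_1+h(M-3)\ge\Phi_{M-2}$. So (13) gives $I(A_1;A_2|W_2,d_j)\le2e$.

Lemma 3 now yields $4(1-e)\le3(1+e+\mu)+4e$, that is, $1\le11e+3\mu$. Thus $e+\mu\ge\frac1{11}$, which proves Theorem 5(a). ∎

### 6.4 Converse Proof for Nearly Equal Demands

Here $P\ge2$, $k=\lfloor M/P\rfloor\ge2$ and $1\le r\le P-1$. Normalize $\ell_P=1$ and put $u=N^{-2}$.

Since $\ell_P\ge\ell_1/N$, we have $\Phi_m=S_P+\Phi_{m-P}/N$ for $m\ge P$. Lemma 2 then gives $Ne(m)\ge e(m-P)$.

Let $\mathcal U=\{P+1,\dots,2P+r\}$, and put
$$\mu=J(\mathcal U)-h(P+r)=H(A_{2:N}|A_1,W_{\mathcal U^c})\ge0.$$
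Lemma 2 with $\mathcal S=\{1,\dots,2P+r\}$ gives $Ne(2P+r)\ge e(P+r)+\mu$. Therefore
$$D-\Phi_M=Ne(M)\ge N^{2-k}\,[e(P+r)+\mu].\tag{17}$$

For $0\le j\le P$, define
$$f(j)=h(P+j)-S_P/N-ju=e(P+j)+u(S_j-j).$$
This function is concave and non-negative. Interpolating between $j$ and the endpoint $0$ or $P$ on the other side of $r$ shows that $f(j)\le Pf(r)$. Since $S_r-r\le\frac1{54P}$, we obtain
$$f(j)\le P\,e(P+r)+\frac u{54}.\tag{18}$$

We apply Lemma 4 conditionally on $W_{2P+2},\dots,W_M$; its proof is unchanged by a common conditioning. Take $X_n=A_n$, $a=W_1$ and $d_j=W_{P+j}$, noting that $P+3\le2P+1$. By (12), the hypotheses hold with
$$\gamma=h(2P)-h(2P-1)=u+f(P)-f(P-1),$$
$$\xi=h(2P-1)-h(2P-2)-\gamma\le2f(P-1)-f(P).$$

Revealing all the desired messages can only increase the information about $c$. Hence
$$I(c;A_1,A_2,a)\le h(P+1)-h(P)+\mu\le u+f(1)+\mu.$$

Once $d_j$ is also given, the unknown messages form a set $\mathcal S$ of size $2P$ that contains all the desired ones. For this set, $J(\mathcal S)\ge S_P+h(P)\ge\Phi_{2P}$. So (13) gives
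$$I(A_1;A_2|d_j)\le2e(2P)\le2f(P).$$

Substituting these bounds into Lemma 4, and then using (18), gives
$$2u\le4f(1)+50f(P-1)+4\mu\le54P\,[e(P+r)+\mu]+u.$$
Thus $e(P+r)+\mu\ge\frac u{54P}$, and (17) proves Theorem 5(b). ∎

## 7 Conclusions

We studied the capacity region of MPIR when the desired messages are retrieved at unequal rates. The download is at least the sum of the $M$ largest numbers $\ell_iN^{-t}$. A priority rule makes the filter scheme of [3] meet this bound on a full-dimensional cone for all $P<M$ and all $N$. When $P\ge\frac M2$ or $P\mid M$, combining it with an MDS scheme gives the exact download for all but an $O(1/N)$ fraction of demand directions.

The bound is exact everywhere only for $P=1$ or $M\le3$, and its worst-case relative error is of order $N^{-2}$. The complete region for $M\ge4$, $P\ge2$ remains open, as does the exact sum capacity for $P<\frac M2$, $P\nmid M$.
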